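# Predicting Interleaved Sequences: The Cost of a Context Switch

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction suffix tree models one thread of execution, but a monitor often sees several threads merged into one unlabeled stream. We determine, up to a constant factor, how many mistakes this merging costs. If an adversary interleaves $k\ge2$ known sequences into $T$ symbols using at most $S$ bursts, $3\le S\le T$, the optimal worst case number of mistakes is $\Theta(\min\{T,\,S\lg(k\lg(T/S))\})$, where $\lg u=\max\{1,\log_2u\}$. The upper bound holds for arbitrary sequences and is attained deterministically in time $T^{O(k)}$. With exponential time, it extends to threads described by unknown suffix trees, at an additive cost nearly linear in their size and number of errors. For unknown trees we also give a polynomial time Winnow algorithm whose cost per burst is $O(\lg(kT/S))$.

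## 1. Introduction

Prediction suffix trees (PSTs) guess the next symbol of a sequence from a suffix whose length depends on the context. They can be learned online with additive updates (Dekel et al., 2004) or multiplicative ones (Karampatziakis & Kozen, 2009). The latter work aimed to monitor the system calls of programs such as browsers and mail clients, whose behavior changes during a run. Its authors also noted that the usual lower bound behind their $\log T$ term assumes adversarial features, whereas a sequence supplies its own.

Such programs commonly run several threads. A monitor that does not see thread identifiers observes an interleaving, and the recent past may mix the contexts of different threads. Even a perfect model of every thread does not reveal who is running or where the others stopped. We ask how many mistakes a context switch costs.

Suppose $k$ known threads produce $T$ symbols in $S$ bursts, and let $b=T/S$. Halving over all schedules makes $O(\lg k+\lg b)$ mistakes per burst. If idle threads kept advancing, as experts do in the tracking model, $O(\lg k)$ would suffice (Littlestone & Warmuth, 1994). We show that for threads that pause, the worst case cost per burst is

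$$\Theta(\lg k+\lg\lg b),$$

subject to the trivial cap of $b$. The counting bound is therefore exponentially loose in its dependence on the burst length. Yet that dependence cannot be removed, even for two copies of one periodic binary sequence.

The difficulty lies in the upper bound. Many switches can pass unnoticed, and a thread that pauses inside a loop leaves behind a counter that the data do not determine. Our predictor keeps such counters as symbolic variables. We show that each switch creates $O(1)$ variables on average, and that a mistake caused by a variable reveals its value.

Section 2 gives the model and two standard mistake bounds. Section 3 proves the matching bounds for known threads, and section 4 treats unknown PSTs. Related work and conclusions follow in sections 5 and 6.

## 2. Background

Let $\Sigma$ be a finite alphabet and let $x^1,\dots,x^k\in\Sigma^T$ be the *threads*, $k\ge2$. A *schedule* is a map $\kappa:\{1,\dots,T\}\to\{1,\dots,k\}$. In round $t$, thread $\kappa(t)$ emits its first symbol not yet emitted. A *burst* is a maximal interval on which $\kappa$ is constant. Round $t$ is *corrupted* if the observed symbol $y_t$ differs from the emitted one.

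We call $y$ an *$S$-interleaving* if, under some schedule, the number of bursts plus the number of corrupted rounds is at most $S$. Throughout, $S\le T$ and $b=T/S$. The predictor guesses $y_t$ from $y_1^{t-1}$ and never sees the schedule.

A word $u$ has period $\pi$ if $u_i=u_{i+\pi}$ whenever both are defined. We use three standard facts.

* Occurrences of a word with smallest period $\pi$ start at least $\pi$ apart.
* Two distinct maximal intervals of period $\pi$ share fewer than $\pi$ positions.
* If $u$ has smallest period $\pi$, so does every factor of length at least $2\pi$ (Fine & Wilf, 1965).

### 2.1. Mistake Bounds for Multiplicative Updates

An *advised predictor* is a deterministic predictor that may read a bounded number of bits per round from an infinite tape. The tape may be chosen with knowledge of all of $y$. Weighted Majority (Littlestone & Warmuth, 1994) removes the advice.

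**Lemma 1.** *Every advised predictor can be converted into a deterministic predictor without advice with the following guarantee. If on $y$ some tape leads to at most $B$ bits read and $M$ mistakes, the new predictor makes at most $2.41(B+M)$ mistakes.*

*Proof.* Start with the uniform measure on tapes. Predict the symbol with the most weight, and halve the weight of every tape that errs. When we err, at least half the weight errs, so the total drops to at most $3/4$ of its value. The total never falls below $2^{-B-M}$. □

A *specialist* either votes or abstains in each round (Blum, 1997; Freund et al., 1997). We combine specialists by the elimination version of Winnow (Littlestone, 1988). It starts with total weight 1 and predicts the symbol with the most weight. After a mistake it doubles the weights of correct voters and zeroes those of incorrect voters.

**Lemma 2.** *Suppose specialists of total initial weight $\omega$ vote correctly in a set $A$ of rounds and abstain in all other rounds up to $\max A$. Then Winnow makes at most $\log_2(1/\omega)$ mistakes in $A$.*

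*Proof.* On a mistake, the weight doubled is at most the weight zeroed, so the total stays at most 1. The given specialists double with each mistake in $A$. □

## 3. Predicting Interleaved Threads

In this section the threads are known. By lemma 1 it suffices to design a predictor that makes few mistakes on little advice. Naming a switch time takes about $\lg b$ bits, which is too many. We first develop a cheaper way to refer to positions.

### 3.1. Locators

Let $z$ be a known string of length at most $T+1$ and let $J$ be an interval of its positions. A *locator of depth 0* for $J$ is the pair of its endpoints. A *locator of depth $D\ge1$* has two parts:

1. A *loop*. This is an explicit interval of $z$, divided into at least two copies of a word $W$, together with a label $\theta+c$. Here $c$ is a known integer and $\theta$ is a *variable*, a name for a fixed integer that the predictor does not know. Copy number $\theta+c$ must contain $J$.
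2. A locator of depth $D-1$ for $J$ inside that copy of $W$.

A point or interval is *located* if the predictor holds a locator for it. A locator has depth at most $\log_2|z|$, and it reveals the word spelled by $J$. Locators compose: locating $J$ in $z$ and $J'$ in the word spelled by $J$ locates $J'$ in $z$.

A loop may always be labeled with a fresh variable, whose value is by definition the correct copy number. Loops that are reused keep their variables. When the predictor learns the value of a variable, it substitutes that value in every locator, and the loops labeled by it disappear. A loop left with only one copy also disappears.

A locator for a point $p$ describes a chain

$$\{p\}=R_0\subseteq I_1\subseteq R_1\subseteq\dots\subseteq I_D\subseteq R_D\subseteq I_{D+1}=R_{D+1}.$$

For $1\le i\le D$, $R_i$ is the interval of loop $i$ and $I_i$ is its copy containing $p$. The last interval is all of $z$. The predictor knows the word $W_i$ spelled by $I_i$ and the offset of $R_{i-1}$ in $I_i$.

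Below, "the predictor can" means that a fixed procedure performs the task when given suitable advice. Unless stated otherwise, each task in this subsection **uses $O(\lg\lg T)$ bits and creates $O(1)$ variables**. That many bits can name a level of a locator, a length up to a factor of two, and a case in a proof.

**Lemma 3.** *Let a point $p$ be located in $z$.*

*(a) Given an explicit interval $J\ni p$, the predictor can locate $p$ in the word spelled by $J$.*

*(b) Given an integer $\lambda\ge1$, the predictor can locate an interval $J$ of length at most $15\lambda$ that contains all positions of $z$ within $\lambda$ of $p$. It can also locate $p$ in the word spelled by $J$.*

We call the word in (b) a *window* of radius $\lambda$.

*Proof.* (a) Put $I_0=\{p\}$. The advice gives the largest $i\le D$ with $I_i\subseteq J$. If $i<D$, then $I_{i+1}$ contains an endpoint of $J$, and the advice says which. That endpoint determines $I_D,\dots,I_{i+1}$. In either case $R_i$ is now explicit. If $i=0$ we are done. Otherwise keep the copies in $R_i$ that lie inside $J$, adjust the constant in the label, and keep the loops below $i$.

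(b) The advice gives the least $i\ge1$ such that $i=D+1$ or $R_i\supseteq[p-10\lambda,p+10\lambda]$. Then $p$ is within $10\lambda$ of an end of $R_{i-1}$. So $O(1)$ more bits specify, by its offset from the start of $I_i$, an integer $q$ with $|q-p|\le\lambda$. Let $w=|I_i|$.

If $i=D+1$, take $J=[q-2\lambda,q+2\lambda]$, truncated to $z$, and apply (a).

If $i\le D$ and $w\ge5\lambda$, take the same $J$. It lies in $R_i$ and has length at most $w$. If $J\subseteq I_i$, loops $i,\dots,D$ locate it. Otherwise $J$ meets two adjacent copies, and these contain the interval of length $w$ that starts where $J$ starts. Cut $R_i$ into blocks of length $w$ at this known phase, and let this new loop replace loop $i$. In both cases, applying (a) inside $W_i$ to $J\cap I_i$ locates $p$ in $J$.

If $i\le D$ and $w<5\lambda$, divide $R_i$ into groups of $g=\lceil\lambda/w\rceil$ copies. A group has length in $[\lambda,5\lambda)$, so the group containing $p$ and both its neighbors lie in $R_i$. Let $J$ be their union. Given the group number modulo 3, $J$ is a copy in a known power of $W_i^{3g}$, and this loop replaces loop $i$. One more loop with word $W_i$, followed by the loops below $i$, locates $p$ in $J$. □

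Two intervals *match* if they spell the same word. Their *shift* is the difference of their starting positions.

**Lemma 4.** *Let intervals $U,U'$ of known words $F,F'$ spell the same word $u$, with $|F|,|F'|\le30|u|$. Let $\pi$ be the smallest period of $u$. The predictor can learn one of the following:*

*(a) the shift, and the maximal matching intervals with that shift that contain $U,U'$;*

*(b) that $4\pi\le|u|$, the value of $\pi$, and the maximal intervals $H\supseteq U$ and $H'\supseteq U'$ of period $\pi$.*

*If $|u|=4\pi$, it can learn (a).*

*Proof.* If $|u|=1$, both positions take $O(1)$ bits. Otherwise the advice gives a power of two $\mu\in(|u|/4,|u|/2]$. Cut $F$ into blocks of length $\mu$. The advice names a block $V\subseteq U$, out of $O(1)$ choices. Let $v$ be its word and $\rho$ the smallest period of $v$. Since $V$ is known, the shift suffices for (a).

If $\rho>\mu/2$, then $v$ has $O(1)$ occurrences in $F'$. Naming the one that corresponds to $V$ gives the shift.

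If $\rho\le\mu/2$, then $F'$ has $O(1)$ maximal intervals of period $\rho$ and length at least $\mu$. The advice names the one, $H'$, that contains the occurrence corresponding to $V$. Let $H\supseteq V$ be the maximal interval of period $\rho$ in $F$. If $u$ does not have period $\rho$, the period breaks inside $u$ on one side of $V$. The ends of $H$ and $H'$ on that side then correspond, which gives the shift. Otherwise $\pi=\rho$ and (b) holds. If moreover $|u|=4\pi$, then $v$ again has only $O(1)$ occurrences in $F'$. □

The next lemma gives the three operations on which the algorithm is built. The intervals in it need not be known to the predictor.

**Lemma 5.** *The predictor can do the following.*

***Move.** If $p$ is located and every point of an interval $J$ of the same string is within $K|J|$ of $p$, locate some point of $J$. This takes $O(\lg K)$ additional bits.*

***Copy.** If $U,U'$ match, $p\in U$ is located, and some point of $U'$ is located, locate the point $p'\in U'$ that corresponds to $p$.*

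***End.** If $U,U'$ match, each contains a located point, and they are followed by different symbols, locate their last points. The same holds for preceding symbols and first points.*

*Proof.* For Move, the advice gives powers of two $\mu\in(|J|/2,|J|]$ and $\lambda\in[K|J|,2K|J|)$. Take a window of radius $\lambda$ around $p$. Some point of $J$ has an offset in the window that is divisible by $\mu$, and there are $O(K)$ such offsets.

For Copy and End, take windows $F,F'$ around the two located points, with radius a power of two in $[|U|,2|U|)$. They contain $U,U'$ and the adjacent symbols. Apply lemma 4.

Consider Copy. In case (a), restrict the locator of $p$ in $F$ to the maximal matching interval, by lemma 3(a). The same locator then locates $p'$ in the matching interval of $F'$, and we compose it with the locator of $F'$. In case (b), let $U_1\ni p$ and $U_1'\ni p'$ be corresponding subintervals of $U,U'$ of length $4\pi$. Cut $H'$ into blocks of length $\pi$. One block lies in $U_1'$, so one new loop locates a point of $U_1'$. Now repeat the procedure with $U_1,U_1'$. Their smallest period is $\pi$, so this time we obtain case (a).

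Consider End. In case (a), the maximal matching intervals end where $U,U'$ end. In case (b), the two following symbols cannot both continue the period. So $H$ ends where $U$ ends, or $H'$ ends where $U'$ ends. This locates one of the last points, and Copy locates the other. The argument for first points is symmetric. □

### 3.2. An Advised Predictor

Fix an $S$-interleaving $y$. Among the schedules witnessing this, fix a *latest* one, which maximizes the sum of the times $t$ with $\kappa(t)\ne\kappa(t+1)$. Cut the bursts into *pieces* by making each corrupted round a piece of its own. There are at most $2S$ pieces.

The *head* of a thread is the position of the last symbol it has emitted. Each thread has a dummy position 0, which is its initial head. Algorithm 1 holds locators for all heads at the time $t_0$ of its most recent mistake.

> **Algorithm 1** Advised prediction of interleaved threads
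>
> 1. Guess $y_1$ arbitrarily. Read $\kappa(1)$, set $t_0\leftarrow1$, and locate all heads explicitly.
> 2. **for** $t=2,\dots,T$ **do**
>    * Let $x$ be thread $\kappa(t_0)$ and let $p$ be its head at time $t_0$.
>    * If the locator of $p$ has depth 0, predict $x_{p+t-t_0}$. Otherwise predict the symbol $t-t_0$ places after the offset of $p$ in $W_1W_1W_1\cdots$.
>    * On a mistake, read whether $[t_0,t]$ lies in one piece. Update the locators by lemma 6 if it does and by lemma 8 if it does not. Set $t_0\leftarrow t$.

**Lemma 6.** *Suppose the algorithm errs at $t$ and $[t_0,t]$ lies in one piece. With $O(\lg\lg T)$ bits and no new variables, it can locate the new head and learn the value of a previously unknown variable.*

*Proof.* The piece has at least two rounds, so it is uncorrupted. Since the algorithm erred, the locator has positive depth. Let $w=|W_1|$. The new head $q=p+t-t_0$ is the first position to the right of $R_1$ with $x_q\ne x_{q-w}$.

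The advice gives the least $i$ with $q\in R_i$, so $i\ge2$. Then $q$ is also the first position to the right of $R_{i-1}$ with $x_q\ne x_{q-w}$. From the start of $I_i$ through $q$, the thread spells a prefix of $W_iW_i\cdots$. Scanning that word gives the offset of $q$ from the start of $I_i$.

Subtracting $t-t_0$ gives the offset of $p$ in $I_i$, which determines the variable of loop 1. Loops $i,\dots,D$ locate $q$, after the label of loop $i$ is increased by the known number of copies crossed. If $i=D+1$, then $q$ is explicit. □

Now suppose the pieces cut $[t_0,t]$ into intervals $Y_1,\dots,Y_m$ with $m\ge2$. Let $\ell_j=|Y_j|$, let $\kappa_j$ be the thread running in $Y_j$, and let $X_j$ be the positions it emits there. The intervals $X_j,Y_j$ match unless $Y_j$ is a single corrupted round.

The awkward case is a short interruption after which the same thread resumes. The choice of a latest schedule ensures that it leaves a mismatch nearby.

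**Lemma 7.** *Suppose $c+1<r$ and $\kappa_c=\kappa_r\ne\kappa_{c+1}$. Let $G=\ell_{c+1}+\dots+\ell_{r-1}$ and assume $\ell_r>2G$. Let $x$ be thread $\kappa_c$, let $s=\max Y_c$ and $a=\max X_c$, and let $d$ count the rounds in $(s,s+G]$ that belong to other threads. Then at least one of the following holds:*

*(A) $y_{s+i}\ne x_{a+i}$ for some $1\le i\le G+d$;*

*(B) $y_{s+i}\ne x_{a+i-d}$ for some $d<i\le G$.*

*Proof.* We have $1\le d\le G$. The match of $X_r,Y_r$ says that $y_{s+i}=x_{a+i-d}$ for $G<i\le G+\ell_r$. If (A) and (B) both fail, then

$$y_{s+i}=x_{a+i}=y_{s+i+d}=x_{a+i+d}\qquad(1\le i\le G).\tag{1}$$

Change the schedule by giving rounds $(s,s+d]$ to $x$ and giving round $s+d+i$ to thread $\kappa(s+i)$, for $1\le i\le G$. The first $d$ of these rounds are uncorrupted. By (1), each delayed round has the same emitted symbol and the same observed symbol as before its delay. At time $s+G+d$ all heads are where they were under $\kappa$.

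Since $\ell_r>d$, the numbers of bursts and corrupted rounds are unchanged. The switch times in $[s,s+G]$, which include $s$, have increased by $d$. This contradicts the choice of $\kappa$. □

**Lemma 8.** *From locators for all heads at time $t_0$, the algorithm can learn $\kappa(t)$ and locate all heads at time $t$. It uses $O(m(\lg(km)+\lg\lg T))$ bits and creates $O(m)$ variables.*

*Proof.* Times are located in the known string $y_1^t$. The advice gives $m$, the threads $\kappa_j$, the corrupted pieces, and the indices and cases used below. It suffices to use $O(m)$ operations from lemma 5, each with $K=O(m)$.

We work in stages $c=1,\dots,m-1$. At the start of stage $c$ we require that:

* the first points of $X_c$ and $Y_c$ are located;
* every thread other than $\kappa_c$ has a located head at the end of $Y_c$.

This holds for $c=1$. Call $j$ *pinned* once some point of $Y_j$ is located.

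Suppose $\kappa_{c+1}=\kappa_c$, so that one of the two pieces is corrupted. If $Y_c$ is corrupted, the last points of $X_c,Y_c$ are their first points. Otherwise End locates them. Move then locates the first points of $X_{c+1},Y_{c+1}$.

Suppose $\kappa_{c+1}\ne\kappa_c$. First pin $c+1$, as explained below. Then Move from the head of $\kappa_{c+1}$ to the first point of $X_{c+1}$, and Copy it to $Y_{c+1}$. Move back one round to the last point of $Y_c$, and Copy it to $X_c$. This locates the new head of $\kappa_c$. For a corrupted piece the Copy is omitted, since its single point is already located in both strings.

After the last stage, Copy $t$ to $X_m$, again omitting this for a corrupted piece. All heads are now located.

It remains to pin $c+1$ when $\kappa_{c+1}\ne\kappa_c$. We show recursively how to pin, during stage $c$, any $j>c$ with $\ell_j=\max_{c<i\le j}\ell_i$. If $j$ is already pinned, we do nothing.

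Let $r$ be the first index after $j$ with $\ell_r>\ell_j$. If there is none, all of $Y_j$ is within $m\ell_j$ of the explicit time $t$, and we Move from there. Otherwise first pin $r$, which satisfies the same maximality condition. The gap between $Y_c$ and $Y_r$ contains $Y_j$ and has length $G\le m\ell_j$. It is enough to locate a time within $2G$ of this gap, because Move with $K=O(m)$ then pins $j$.

*Case 1: $\min\{\ell_c,\ell_r\}\le2G$.* The located point of $Y_c$ or that of $Y_r$ is such a time.

*Case 2: $\ell_c,\ell_r>2G$ and $\kappa_r\ne\kappa_c$.* The first $G$ points of $X_r$ are within $2G$ of the located head of $\kappa_r$. Move to one of them and Copy it to $Y_r$.

*Case 3: $\ell_c,\ell_r>2G$ and $\kappa_r=\kappa_c$.* Apply lemma 7. Under (A), extend $X_c,Y_c$ to the right as long as they match. End locates a time in $[s,s+2G]$.

Under (B), extend $X_r,Y_r$ to the left as long as they match. End locates a time in $(s,s+G+1]$, provided some point of $X_r$ is located. If $\ell_c\le\ell_r$, we obtain one by a Move from the first point of $X_c$. If $\ell_c>\ell_r$, we Move from $Y_r$ into the last $\ell_r$ points of $Y_c$, Copy to $X_c$, and Move into $X_r$. Each of these Moves has $K=3$.

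Pins are kept from one stage to the next. So each index is pinned at most once, with $O(1)$ operations apart from the recursive call. □

**Lemma 9.** *On every $S$-interleaving of length $T$, some tape causes Algorithm 1 to make $O(S)$ mistakes and read $O(S(\lg(kS)+\lg\lg T))$ bits.*

*Proof.* An update by lemma 8 crosses $m-1\ge m/2$ piece boundaries, and no boundary is crossed twice. These updates therefore account for $O(S)$ mistakes, $O(S)$ variables, and the stated amount of advice. Every other mistake after round 1 eliminates a variable and reads $O(\lg\lg T)$ bits. □

### 3.3. Mistake Bound

Occasional restarts remove the dependence on $\lg S$ and replace $T$ by $b$. They also limit the running time. This gives our main result.

**Theorem 1.** *Given $S$, $T$ and arbitrary threads $x^1,\dots,x^k$, a deterministic algorithm running in time $T^{O(k)}$ makes*

$$O\big(S\lg(k\lg b)\big)$$

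*mistakes on every $S$-interleaving. The constant is absolute.*

*Proof.* Let $Q=k\lg b$ and $m=\lceil Q/\lg Q\rceil$. Both $\lg(km)$ and $\lg\lg(mb)$ are $O(\lg Q)$. If $S\le m$, then $T\le mb$, and lemmas 9 and 1 give the bound.

Otherwise, fix a witnessing schedule and divide its pieces into $E=\lceil2S/m\rceil$ consecutive epochs of at most $m$ pieces, allowing empty epochs at the end. Let $T_e$ be the length of epoch $e$. At its start, the advice lists how many symbols each thread emits in it. Self-delimiting codes do this in $O(k\log(2+T_e/k))$ bits. Thus every epoch starts at a known time with explicit heads.

Each epoch is a $2m$-interleaving of the next $T_e$ symbols of the threads. Run Algorithm 1 afresh on it. The latest schedule for the epoch may differ from the fixed one, but this does not affect the next epoch, whose heads are given explicitly. By lemma 9 there are $O(Em)=O(S)$ mistakes, and the number of bits is of order

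$$\sum_{e=1}^E\Big[k\log(2+T_e/k)+m\lg(km)+m\log_2\log_2(4+T_e)\Big].$$

The summand is concave and increasing in $T_e$, whose average is at most $mb$. Since $mb/k\le2b\lg b$, the sum is $O(E(Q+m\lg Q))=O(S\lg Q)$. Lemma 1 gives the mistake bound.

For the running time, note that $m=O(k\lg T/\lg(k\lg T))$. The good tape therefore reads $O(k\lg T)$ bits per epoch, where the case $S\le m$ counts as one epoch. Discarding tapes that read more, or that are malformed, does not affect lemma 1. The state of the advised predictor is determined by the observed symbols, the heads at the start of the epoch, and the bits read since. There are $T^{O(k)}$ states, each computable in polynomial time, and we store only the total weight of the tapes in each state. □

### 3.4. Lower Bound

**Theorem 2.** *Let $k\ge2$ and $3\le S\le T$. There are periodic binary threads such that every predictor, even a randomized one that knows them, makes*

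$$\Omega\big(\min\{T,\,S\lg(k\lg b)\}\big)$$

*expected mistakes on some interleaving with at most $S$ bursts and no corrupted rounds.*

*Proof.* We give two random schedules, each with its own threads.

Let $h=\lfloor\log_2k\rfloor$, and let each of $2^h$ threads repeat a different $h$-bit word. Run $S$ independent uniformly chosen threads among these for $h$ rounds each. Stop at time $T$, or let the last thread continue until then. The first $\min\{T,Sh\}$ symbols are fair coin flips, and half of them are mispredicted in expectation.

Since $\lg(k\lg b)\le\lg k+\lg\lg b$, it remains to force $\Omega(S\lg\lg b)$ mistakes when $b\ge4$. Now let $h$ be the largest integer with $h2^{2^h}\le b$, so that $h=\Omega(\lg\lg b)$. Let $c_0,\dots,c_{2^h-1}$ be all $h$-bit words, let $Z_0$ be empty, and put

$$Z_{i+1}=Z_ic_iZ_i,\qquad Z=Z_{2^h}.$$

Then $|Z|\le b$. For each $i<2^h$, the word $Z$ begins with $Z_ic_i$ and ends with $Z_i$. Let threads 1 and 2 both repeat $Z$.

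In one phase, draw $i$ uniformly. Thread 1 emits $Z$ except for its suffix $Z_i$, thread 2 emits $Z$, and thread 1 emits the remaining $Z_i$. The output of the phase begins with $Zc_i$, so the $h$ symbols after $Z$ are fair coin flips.

Run $\lfloor(S-1)/2\rfloor$ independent phases and let thread 1 continue until time $T$. The phases take at most $S|Z|\le T$ rounds, and there are at most $S$ bursts. Each phase forces $h/2$ expected mistakes. □

## 4. Learning the Suffix Trees

We now drop the assumption that the threads are known. The prediction of a PST, including the weighted trees of Karampatziakis and Kozen (2009), depends only on the deepest node that matches the past. We therefore view a tree as a set of *rules*, one per node. Each rule pairs a context with a symbol, the empty context is present, and the longest matching context decides. Depth is unrestricted.

Suppose each thread has a tree that is run on that thread's emitted symbols alone. Let the trees have $n$ rules and make $L$ errors in total. They may be chosen in hindsight.

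**Corollary 1.** *Given $k,S,T$ and $\Sigma$, but neither the threads nor the trees, a deterministic exponential time algorithm makes*

$$O\big(S\lg(k\lg b)+(n+L)\lg(T|\Sigma|)\big)$$

*mistakes on every $S$-interleaving of such threads.*

*Proof.* Begin the advice by describing the emitted part of each thread. Give its length, and the position and symbol of each error. For each rule that is ever used, give its symbol, its context length, and the position of its first use. This takes $O((n+L)\lg(T|\Sigma|))$ bits.

A thread can now be decoded from left to right. At each position, all rules first used at or before it are known, because their contexts occur in the decoded part. The longest matching rule among them is the one used by the full tree. Pad the threads to length $T$, continue as in theorem 1, and apply lemma 1. □

A thread is also determined by its length and the mistakes of any fixed deterministic learner. So $n+L$ may be replaced by $k$ plus the number of mistakes that such a learner would make on the separated threads. This applies, for example, to the Winnow algorithm of Karampatziakis and Kozen.

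### 4.1. Winnow for Interleaved Trees

Polynomial time is possible for all $k$ and unknown trees if we accept $\lg b$ in place of $\lg\lg b$. We use specialists that copy from the past of $y$.

A specialist has a pointer, initially 1, and a list of instructions $(a,j,\ell)$ with $0\le a\le T$, $|j|\le T$ and $1\le\ell\le T$. To execute an instruction it abstains for $a$ rounds and adds $j$ to its pointer. Then, for $\ell$ rounds, it votes for the symbol under the pointer and advances the pointer. It is discarded if it must vote while the pointer is not on an observed symbol.

Under the initial weights all fields are independent, and a field takes value $v$ with probability proportional to $(1+|v|)^{-2}$. We run the Winnow algorithm of lemma 2. Merging specialists with equal pointers and counters leaves polynomially many states.

**Theorem 3.** *Suppose $y$ interleaves the threads with at most $S$ bursts and no corrupted rounds. The algorithm above, which is given only $T$ and runs in time polynomial in $T$, makes*

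$$O\big(S\lg(kb)+(n+L)\lg^4T\big)$$

*mistakes.*

*Proof.* Consider the emitted part of one thread, whose tree has $n_0$ rules and makes $L_0$ errors. Let $d_m$ count its distinct factors of length $m$. Each such factor $u$ has a default extension, given by the longest rule whose context is a suffix of $u$. Any other extension is due to an error or to a rule longer than $m$, and each error or rule accounts for at most one. Hence $d_{m+1}\le d_m+n_0-1+L_0$, and $d_m\le(n_0+L_0)m$ for $m\ge1$.

A word of length at most $T$ with $d_m\le\delta m$ for all $m\ge1$ has a straight-line grammar with $g=O(\delta\lg^2T)$ nonterminals, each expanding to a symbol or to two nonterminals (Kociumaka et al., 2023). Take such a grammar with $\delta=n_0+L_0$.

Each boundary between two bursts of this thread gets price $\lg\beta+\lg\gamma$. Here $\beta$ is the length of the earlier burst and $\gamma$ is the length of the pause. The price $c(J)$ of an interval of thread positions is the sum over the boundaries inside it. Across all threads there are at most $S$ boundaries, with $\sum\beta\le T$ and $\sum\gamma\le kT$. By concavity their total price is $O(S\lg(kb))$.

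Visit the derivation tree from the root. An occurrence $J$ of a nonterminal becomes a *phrase* if some earlier occurrence $J'$ of that nonterminal has $c(J')\le2c(J)$. Otherwise visit its children, or leave it uncovered if it is a single symbol. Among the visited occurrences of one nonterminal that are not phrases, each price is less than half the previous one. Prices are zero or lie between 1 and $O(T)$, so there are $O(\lg T)$ such occurrences. Thus there are $O(g\lg T)$ phrases and uncovered symbols.

To copy a phrase $J$ from its source $J'$, cut it at the boundaries inside $J$ and at those corresponding to boundaries inside $J'$. Use one instruction per fragment. The first wait, the first jump and the last length are at most $T$ in absolute value. Every other field is at most the $\beta$ or $\gamma$ of an adjacent cut. These instructions therefore have probability $2^{-O(\lg T+c(J)+c(J'))}$.

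The phrases are disjoint and $c(J')\le2c(J)$. By lemma 2, the number of mistakes in this thread's rounds is $O(g\lg^2T)$ plus a constant times its total price. Summing over threads completes the proof. □

When $\lg k\le b\le k^{O(1)}$, the first term matches the lower bound of theorem 2.

## 5. Related Work

The PST learners of Dekel et al. (2004) and Karampatziakis and Kozen (2009) compete with a tree that reads the observed stream. Here each tree reads a hidden subsequence. Kosoy (2026) predicts a word with $z$ Lempel–Ziv phrases using $O(z\log T)$ mistakes, by voting among earlier occurrences. That bound charges $\log T$ for every switch that starts a new phrase. Theorem 3 also predicts by copying, but its cost per switch depends only on $k$ and $b$.

In the tracking literature (Littlestone & Warmuth, 1994; Herbster & Warmuth, 1998; Bousquet & Warmuth, 2002), an expert's prediction does not depend on when it was last used. Theorem 2 shows that this dependence has a cost. The use of one sleeping specialist per recurring component in theorem 3 comes from Koolen et al. (2012).

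Interleaved stochastic sources were studied by Batu et al. (2004), Landwehr (2008) and Seroussi et al. (2012). These works concern inference and identification under a random scheduler. We know of no earlier tight mistake bound for an adversarial one. Deciding whether a word interleaves $k$ given words is NP-complete when $k$ is part of the input (Warmuth & Haussler, 1984), although this does not by itself make prediction hard.

Aligning long blocks before short ones, with periodic blocks as the exception, was used by Bulteau and Komusiewicz (2014) for the offline problem of minimum common string partition. The dichotomy in lemma 4 is standard in pattern matching, and locators resemble paths in run-length grammars. What the online problem adds is that periodic ambiguity must be carried forward and passed between threads, which is the purpose of the shared variables. The words in theorem 2 are binary encodings of Zimin words.

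## 6. Conclusions

We showed that interleaving $k$ known sequences costs $\Theta(\min\{b,\lg k+\lg\lg b\})$ mistakes per burst in the worst case, and that this rate is attainable in polynomial time for every fixed $k$. Unknown suffix trees add only their description length to the bound if exponential time is allowed. Our polynomial time algorithm for unknown trees pays $O(\lg k+\lg b)$ per burst. We have not determined whether the optimal rate is attainable in polynomial time when $k$ grows or the trees are unknown.
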